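\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,algorithm,algpseudocode}
\usepackage[margin=3cm]{geometry}
\newcommand{\Hom}{\mathsf{hom}}
\newcommand{\val}{\textsc{value}}
\newcommand{\equ}{\textsc{equivalent}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbf{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}

\title{On the query complexity of learning partition functions:\\ The case of real vertex weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many queries are needed to learn a rigid partition function $\Hom(-,H)$, where $H$ has $q$ vertices and real vertex and edge weights.
N.~Labai and J.~A.~Makowsky proposed a learner for this class with rigid hypotheses, at most $q$ equivalence queries and polynomially many value queries.
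We show that with rigid hypotheses the true number of queries is $q^{\Theta(q)}$. Their guarantees therefore cannot hold when vertex weights of both signs occur, as their definition permits.
The upper bound needs only value queries and applies to all partition functions.
With arbitrary hypotheses, $t$ equivalence queries still leave a need for $q^{\Omega(q/(t+1))-O(1)}$ queries, so every polynomial time learner asks $\Omega(q)$ equivalence queries.
Finally, rigidity does not make learning easier: every polynomial time learner for rigid targets, run unchanged against counterexamples of bounded size, also finds every non-rigid target.
\end{abstract}

\section{Introduction}

A \emph{graph parameter} assigns a real number to every isomorphism type of finite graphs.
Labai and Makowsky \cite{LM} asked which graph parameters can be learned exactly from queries. They studied partition functions, with connection matrices playing the role that Hankel matrices play in the learning of multiplicity automata \cite{BBBKV}.
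In this paper we prove lower bounds for their model, and give an algorithm which matches the strongest of them.

\subsection{Partition functions}
As in \cite{FLS}, graphs may have parallel edges but no loops. The \emph{size} of a graph is its number of vertices plus its number of edges.
A \emph{weighted graph} $H$ has vertex weights $\alpha:V(H)\to\bR$ and symmetric edge weights $\beta:V(H)^2\to\bR$. Its \emph{partition function} is
\[
\Hom(G,H)=\sum_{\phi:V(G)\to V(H)}\ \prod_{v\in V(G)}\alpha(\phi(v))\prod_{uv\in E(G)}\beta(\phi(u),\phi(v)).
\]
Vertices with equal rows in $\beta$ are \emph{twins}. Merging twins, with their weights added, and deleting vertices of weight zero do not change the partition function.
We call $H$ \emph{reduced} if it has no twins and no vertex of weight zero. Targets are always represented in reduced form.
A partition function is \emph{rigid} if its reduced weighted graph has no automorphism except the identity.

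The vertex weights in \cite{LM} are arbitrary reals. For example, the independence polynomial at $X$ has vertex weights $1$ and $X$.
The rank theorems used there were proved for positive vertex weights \cite{FLS,Lov}, but they hold for all nonzero weights \cite[Theorem 2.1]{GRV}, \cite{CG}.
In particular, the $k$-connection matrix of every rigid target on $q$ vertices has rank $q^k$, whatever the signs. We will see that this is not enough for learning.

\subsection{Exact learning}
A query $\val(G)$ returns the value $f(G)$ of the target. A query $\equ(h)$ returns YES if $h=f$, and otherwise a \emph{counterexample}, which is a graph of the teacher's choice on which $h$ and $f$ differ.
The learner must output $f$. A randomized learner must do so with probability at least $1/2$, for every target and teacher.

Following Angluin \cite{Ang87}, a learner runs in \emph{polynomial time} if, at every moment, the time it has spent is bounded by a fixed polynomial in $|V(H)|$ and the size of the largest counterexample received so far.
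The machine model will not matter, provided that writing down a graph takes at least one step per vertex.

\subsection{Main results}
In \cite{LM}, the hypotheses for a rigid target are themselves rigid partition functions. Our first result settles the query complexity of this model.
In the first two theorems the learner is told $q$, and neither its running time nor the size of its queries is restricted.

\begin{theorem}\label{th:main}
Consider targets with at most $q$ vertices.
\begin{enumerate}[(i)]
\item Every randomized learner for rigid partition functions whose hypotheses are rigid partition functions asks $q^{\Omega(q)}$ queries in the worst case.
\item All partition functions, rigid or not, can be learned deterministically with at most $10q^{8q}$ value queries, each of size $O(q^5)$, and no equivalence queries.
\end{enumerate}
\end{theorem}

The analysis in \cite[Section 4]{LM} asserts that all hypotheses are rigid, that there are at most $q$ iterations, and that each iteration asks polynomially many queries. By (i), no correct learner for real vertex weights has these three properties.
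The bound on the iterations rests on the statement that every counterexample raises the rank of the known part of the $1$-connection matrix. Our teacher can supply $q^{\Omega(q)}$ counterexamples, while that rank is at most $q$.

Next we remove all restrictions on the hypotheses.

\begin{theorem}\label{th:trade}
Let $q$ be sufficiently large. Suppose a randomized learner learns all rigid partition functions with at most $q$ vertices, using at most $s$ value queries and at most $t$ equivalence queries. Its hypotheses may be arbitrary graph parameters. Then
\[
s+t+1\ \ge\ q^{\frac{q}{26(t+1)}-3}.
\]
\end{theorem}

For every fixed $t$ this matches Theorem \ref{th:main}(ii) up to the constant in the exponent. At the other end of the range, it shows that a linear number of iterations, as sought in \cite{LM}, cannot be improved.

\begin{cor}\label{cor:linear}
Every polynomial time learner for rigid partition functions asks $\Omega(q)$ equivalence queries on some target with at most $q$ vertices.
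\end{cor}

The hard targets have integer weights of absolute value at most $q^2$, so these lower bounds also apply in the Turing model.

The non-rigid case is left open in \cite{LM}. Our last result says that the rigid case already contains it. Here, as in \cite{LM}, the learner is not told $q$.

\begin{theorem}\label{th:all}
Let $\mathcal A$ be a deterministic polynomial time learner for rigid partition functions, with any kind of hypotheses. Run $\mathcal A$ on an arbitrary partition function with $q$ vertices, against a teacher whose counterexamples have size at most $\ell$. Then $\mathcal A$ receives the answer YES within time polynomial in $q$ and $\ell$.
\end{theorem}

All our constructions use negative vertex weights. They give no lower bound for targets that are promised to have positive vertex weights.

\subsection{Earlier work and methods}
We know of no earlier superpolynomial query lower bound for learning partition functions. For unweighted targets, three adaptive value queries of unrestricted size suffice \cite{CFLX}.
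For positive vertex weights, the values on the graphs with at most $4q^2-q$ vertices determine the target \cite{GKP}. For arbitrary weights, Cai and Govorov \cite{CG} give an explicit finite family of test graphs. Both families have far more than $q^{O(q)}$ members.

Our adversary arguments follow known lines. Combination locks go back to Moore \cite{Moore} and were used for query lower bounds by Angluin \cite{Ang81}.
Trade-offs between the two kinds of queries were proved for finite automata in \cite{BDGW}; see \cite{BBM} for multiplicity automata.
Answering according to a function outside the class is the certificate method of \cite{HPRW}.

The new ingredient is the lock itself. An automaton reads one word at a time. A graph has no letters and no direction, and its value is a sum over all ways of mapping it to the target, so one query might try all keys at once.
We build targets of linear size in which all readings of a graph but one cancel. The cancellations come from inclusion--exclusion and from the familiar sign trick which detects Eulerian graphs \cite{FLS}.

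For the upper bound, we use a product of squared determinants to turn the signed weights into a positive measure. We recover that measure by the standard methods of \cite{MB,MS}.

\paragraph*{Organization}
Section \ref{sec:pre} fixes notation and describes the cancellations. Section \ref{sec:locks} constructs the locks, and Section \ref{sec:lower} derives the lower bounds and Theorem \ref{th:all}.
Section \ref{sec:alg} presents the algorithm and does not depend on Sections \ref{sec:locks} and \ref{sec:lower}. Open problems are in Section \ref{sec:conc}, and one standard proof is in Appendix \ref{app}.

\section{Preliminaries}\label{sec:pre}

We write $[n]=\{1,\dots,n\}$. A vertex of a graph is \emph{odd} or \emph{even} according to its degree, where parallel edges count separately. A weighted graph is \emph{connected} if its edges of nonzero weight connect it.

\subsection{Quantum graphs}
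A \emph{$k$-labeled graph} has $k$ distinct vertices labeled $1,\dots,k$. The product $FF'$ glues two such graphs along equal labels.
For $z\in V(H)^k$, let $F(z)$ be the sum defining $\Hom(F,H)$, restricted to the maps which send each label $i$ to $z_i$, and with the weights of the labeled vertices left out.
For $f=\Hom(-,H)$ we have
\begin{equation}\label{eq:glue}
(FF')(z)=F(z)F'(z),\qquad f(F)=\sum_{z\in V(H)^k}F(z)\prod_{i=1}^k\alpha(z_i).
\end{equation}
These identities extend to \emph{quantum graphs}, which are formal linear combinations of labeled graphs. Evaluating $f$ on a quantum graph costs one value query per term.

\subsection{From local conditions to weights}
A \emph{pattern} is a simple graph $R$, whose vertices we call \emph{roles}, with the following data. Each role $r$, with neighborhood $\Gamma(r)$, has a \emph{parity} $\pi(r)\in\{0,1\}$, a set of \emph{demands} $D(r)\subseteq\Gamma(r)$, and a weight $w(r)>0$. Different roles have different weights.

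Let $U\subseteq V(G)$. A homomorphism $\phi:G[U]\to R$ is \emph{admissible} if for every $v\in U$,
\begin{enumerate}[(i)]
\item $\deg_G(v)\equiv\pi(\phi(v))\pmod 2$, and
\item every role in $D(\phi(v))$ is the image of a neighbor of $v$.
\end{enumerate}
Unless a set $U$ is mentioned, $U=V(G)$.

The weighted graph $H(R)$ has the vertices $(r,T,\epsilon)$, where $r$ is a role, $T\subseteq D(r)$ and $\epsilon=\pm1$. Its weights are
\begin{align*}
\alpha(r,T,\epsilon)&=(-1)^{|T|}\epsilon^{\pi(r)}w(r),\\
\beta\big((r,T,\epsilon),(r',T',\epsilon')\big)&=
\begin{cases}
\epsilon\epsilon' w(r)w(r') & \text{if } rr'\in E(R),\ r'\notin T \text{ and } r\notin T',\\
0&\text{otherwise.}
\end{cases}
\end{align*}

\begin{lemma}\label{lem:count}
For every graph $G$,
\[
\Hom(G,H(R))=\sum_{\phi\text{ admissible}}\ \prod_{v\in V(G)}2\,w(\phi(v))^{1+\deg v}.
\]
\end{lemma}
\begin{proof}
Group the maps $v\mapsto(\phi(v),T_v,\epsilon_v)$ by $\phi$. Only homomorphisms $\phi$ contribute.
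Let $D_v$ be the set of roles in $D(\phi(v))$ which are not images of neighbors of $v$. The product of the edge weights is nonzero exactly when $T_v\subseteq D_v$ for all $v$. Hence the contribution of $\phi$ is
\begin{equation}\label{eq:factor}
\prod_v\ w(\phi(v))^{1+\deg v}\Big(\sum_{\epsilon=\pm1}\epsilon^{\pi(\phi(v))+\deg v}\Big)\Big(\sum_{T\subseteq D_v}(-1)^{|T|}\Big).
\end{equation}
The first sum is $2$ if (i) holds at $v$, and $0$ otherwise. The second is $1$ if (ii) holds at $v$, and $0$ otherwise.
\end{proof}

\begin{lemma}\label{lem:rigid}
Suppose that $R$ is connected, that some role has parity $1$, and that $D(r)\ne\Gamma(r)$ for all roles $r$. Then $H(R)$ is reduced, connected and rigid.
\end{lemma}
\begin{proof}
In the column $(r',\emptyset,1)$, the row of $(r,T,\epsilon)$ has the entry $\epsilon w(r)w(r')$ if $r'\in\Gamma(r)\setminus T$, and zero otherwise.
The set $\Gamma(r)\setminus T$ is nonempty. So the row determines $\epsilon w(r)$, hence $\epsilon$ and $r$, and then $T$. Thus there are no twins.
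The vertices $(r',\emptyset,1)$ span a copy of $R$, and every vertex is joined to one of them, so $H(R)$ is connected.

An automorphism preserves $|\alpha|$, and therefore preserves roles. It also preserves $T$, since $\Gamma(r)\setminus T$ is the set of roles at which the row of $(r,T,\epsilon)$ has a nonzero entry.
So it multiplies the last coordinate of each vertex by a sign. These signs agree at the two ends of every edge of nonzero weight, and hence are all equal. At a role of parity $1$ the sign is $+1$, because $\alpha$ is preserved.
\end{proof}

\section{The construction in detail}\label{sec:locks}

Fix integers $3\le m\le n$. A \emph{key} is a cycle of length $m$ through the vertex $n$ in the complete graph on $[n]$. We identify a key with its edge set. The number of keys is
\[
N=\tfrac12(n-1)(n-2)\cdots(n-m+1).
\]
Fix an orientation of every key, and write $j^+$ for the successor of $j$ on the key under discussion.

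\paragraph*{The ruler and the locks}
Let $\bC=(C_1,\dots,C_k)$ be a list of distinct keys. The pattern $R_\bC$ contains a path $p_0,p_1,\dots,p_n$, called the \emph{ruler}.
For each $i\in[k]$ it also contains a copy of the cycle $C_i$, called its \emph{lock}, with roles $c_{i,j}$ for $j\in V(C_i)$. The role $c_{i,j}$ is joined to $p_j$. Parities and demands are as follows.
\begin{center}
\begin{tabular}{l|c|l}
role & parity & demands\\ \hline
$p_0$ & $1$ & none\\
$p_j$, $j\in[n]$ & $0$ & $p_{j-1}$\\
$c_{i,j}$ & $1$ & $p_j$ and $c_{i,j^+}$
\end{tabular}
\end{center}
The roles receive the weights $1,2,3,\dots$, first along the ruler and then in the lexicographic order of $(i,j)$.
Put $H_\bC=H(R_\bC)$ and $f_\bC=\Hom(-,H_\bC)$. Then
\[
|V(H_\bC)|=2+4n+8mk.
\]
Since the locks share the ruler, a lock costs only $8m$ vertices, although each position of its key ranges over about $n$ values.

If $k\ge1$, every role has a neighbor which it does not demand. For $p_n$ this is $c_{1,n}$. So $H_\bC$ is reduced, connected and rigid by Lemma \ref{lem:rigid}.

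\paragraph*{Reading keys from a graph}
The following notions depend only on the graph $G$, and not on any map.
A \emph{pin} is an odd vertex which has both an odd and an even neighbor. An \emph{end} is an odd vertex with no odd neighbor.
The \emph{height} $\lambda(v)$ of a pin $v$ is the least number of inner vertices of a path from $v$ to an end, all of whose inner vertices are even. It is $\infty$ if there is no such path.

A connected component $P$ of the subgraph induced by the pins \emph{spells} the set
\[
\big\{\{\lambda(u),\lambda(v)\}: uv\in E(P)\big\}.
\]
Let $K(G)$ be the collection of all sets spelled in $G$. Clearly $|K(G)|\le|V(G)|$, and $K(G)$ is the union of $K(G')$ over the components $G'$ of $G$.

\begin{lemma}\label{lem:read}
Let $\phi:G[U]\to R_\bC$ be admissible. Suppose that every edge leaving $U$ goes from a vertex mapped into a lock to an odd vertex which is not a pin.
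Then $K(G)$ contains every key whose lock meets the image of $\phi$. If $U=V(G)$, then $K(G)$ contains nothing else.
\end{lemma}
\begin{proof}
A vertex mapped into a lock is a pin, by its parity and its demands.
A vertex mapped into the ruler has all its neighbors in $U$. It is an end if its role is $p_0$, and is even otherwise.

Let $\phi(v)=c_{i,j}$. We claim that $\lambda(v)=j$. Following demands gives a path from $v$ through vertices with roles $p_j,\dots,p_1$ to an end. So $\lambda(v)\le j$.

Conversely, take any path as in the definition of $\lambda(v)$. It has an inner vertex, since $v$ is odd and an end has no odd neighbor.
The first inner vertex is an even neighbor of $v$, so it lies in $U$ and has role $p_j$.
Every neighbor of a vertex mapped into the ruler is either a pin or is mapped to an adjacent role of the ruler.
The path has no pin after $v$. So it moves along the ruler, one step at a time, from $p_j$ to $p_0$, and has at least $j$ inner vertices. This proves the claim.

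A pin adjacent to $v$ lies in $U$, and is mapped to a neighbor of $c_{i,j}$ in the same lock. Therefore the component of $v$ among the pins spells a subset of $C_i$.
Following the demands $c_{i,j^+}$ once around the lock shows that it spells all of $C_i$.
If $U=V(G)$, then every pin is mapped into a lock, so we have accounted for all components.
\end{proof}

\begin{cor}\label{cor:prefix}
Let $\bC'$ be an initial segment of $\bC$. Then $0\le f_{\bC'}(G)\le f_\bC(G)$ for all $G$. If the second inequality is strict, then $K(G)\subseteq\bC$ and $K(G)\not\subseteq\bC'$.
\end{cor}
\begin{proof}
By Lemma \ref{lem:count}, the difference is a sum of positive terms, one for each admissible map into $R_\bC$ which meets a lock outside $\bC'$. Apply Lemma \ref{lem:read} to such a map.
\end{proof}

\paragraph*{Opening a lock}
The \emph{sun} $S_C$ of a key $C$ is the cycle $C$ with a pendant path of $j+1$ edges attached at each vertex $j$. It is a simple graph of size at most $2n(n+2)$.
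If $C=C_i$, then sending $j$ to $c_{i,j}$ and its pendant path to $p_j,\dots,p_0$ is admissible. By Lemma \ref{lem:read}, $K(S_C)=\{C\}$, and so
\begin{equation}\label{eq:sun}
f_\bC(S_C)\ne0\iff C\in\bC.
\end{equation}

\section{Lower bounds}\label{sec:lower}

\subsection{Rigid hypotheses do not help -- proof of Theorem \ref{th:main}(i)}
Let $q$ be large and $m=n=\lfloor(q-4)/32\rfloor$, so that $N=(n-1)!/2=q^{\Omega(q)}$. Fix a key $C_0$. For the keys $C\ne C_0$ put
\[
g_C=\Hom(-,H_{(C_0,C)}\sqcup H_{(C_0)}),\qquad g=\Hom(-,H_{(C_0)}\sqcup H_{(C_0)}).
\]
Both weighted graphs are reduced and have at most $32n+4\le q$ vertices.
The first is rigid, since its two components are rigid and have different orders. The second is not rigid.
By \eqref{eq:sun}, the functions $g_C$ are pairwise different.

\begin{lemma}\label{lem:one}
For every graph $G$ there is at most one key $C\neq C_0$ with $g_C(G)\ne g(G)$.
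\end{lemma}
\begin{proof}
Taking products over the components $G'$ of $G$, we have
\[
g_C(G)=\prod_{G'}\big(f_{(C_0,C)}(G')+f_{(C_0)}(G')\big)\ \ge\ \prod_{G'}2f_{(C_0)}(G')=g(G)\ \ge\ 0.
\]
Suppose $g_C(G)>g(G)$. Then every component has an admissible map into $R_{(C_0,C)}$, so $K(G)\subseteq\{C_0,C\}$ by Lemma \ref{lem:read}.
Moreover $f_{(C_0,C)}(G')>f_{(C_0)}(G')$ for some $G'$, so $C\in K(G)$ by Corollary \ref{cor:prefix}. Thus $K(G)\setminus\{C_0\}=\{C\}$.
\end{proof}

A reduced weighted graph is determined up to isomorphism by its partition function; see \cite{CG} or Corollary \ref{cor:unique} below. So every rigid hypothesis $h$ differs from $g$. Let $X_h$ be a smallest graph on which they differ.
The teacher for $g_C$ answers $\equ(h)$ with $X_h$ whenever this is a valid counterexample. Otherwise it returns a smallest counterexample, or YES if there is none.

Suppose the learner asks at most $Q$ queries, and fix its random choices. Consider the run, stopped if it attempts more than $Q$ queries, in which $\val(G)$ is answered by $g(G)$ and $\equ(h)$ by $X_h$.
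It involves at most $Q$ graphs. By Lemma \ref{lem:one}, it is the actual run on $g_C$ for all but at most $Q$ keys $C$. Its output is correct for at most one key.
So the learner succeeds for at most $Q+1$ of the $N-1$ keys. Averaging over its random choices gives $Q+1\ge(N-1)/2$. \qed

\begin{rem}
If all hypotheses have at most $p$ vertices, where $p\ge q$, then by Corollary \ref{cor:unique} this teacher returns only graphs of size $O(p^5)$. Hence no learner whose hypotheses are rigid and have polynomially many vertices in $q$ runs in polynomial time.
\end{rem}

\subsection{One lock per counterexample -- proof of Theorem \ref{th:trade}}
Let $n=\lfloor(q-2)/12\rfloor$ and $m=\lfloor n/(t+1)\rfloor$. For large $q$ we have $n\ge q/13$ and $n/3\ge\sqrt q$.
If $m<3$, the exponent in the theorem is negative and there is nothing to prove. So let $m\ge3$. Then $N\ge(n-1)(n-2)/2\ge t+1$.

Choose a list $\bC=(C_1,\dots,C_{t+1})$ of distinct keys uniformly at random, and let $\bC_i$ be its initial segment of length $i$. The target is $f=f_\bC$. It is rigid and has at most $2+12n\le q$ vertices.

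The teacher follows a script with a counter $i$, which is initially $0$.
\begin{enumerate}[(a)]
\item Answer $\val(G)$ by $f_{\bC_i}(G)$.
\item If $h$ differs from $f_{\bC_i}$ on the sun of some key, answer $\equ(h)$ by the first such sun in a fixed order.
\item Otherwise answer $\equ(h)$ by $S_{C_{i+1}}$, and increase $i$ by one.
\end{enumerate}
If the script ever calls for a false answer, the teacher abandons it and answers correctly from then on.

Fix the random choices of the learner. Consider its run against the script, whether or not the answers are true, and stop it if it attempts more than $s$ value queries or more than $t$ equivalence queries.
At each query, this run has depended only on $\bC_i$. Conditioned on its history, the remaining keys form a uniformly random list of distinct keys outside $\bC_i$.

An answer of type (c) is always true, since $h(S_{C_{i+1}})=0\ne f(S_{C_{i+1}})$ by \eqref{eq:sun}.

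An answer of type (a) or (b) concerns a graph $G$ which is determined by the history, and it is true if $f_{\bC_i}(G)=f(G)$.
By Corollary \ref{cor:prefix}, this can fail only if $K(G)\setminus\bC_i$ is nonempty and all of its members are among the remaining keys. Looking at just one member, we see that the probability is at most
\[
\frac{t+1-i}{N-i}\le\frac{t+1}{N}.
\]
The counter never exceeds $t$, so the output of the scripted run does not depend on $C_{t+1}$. Given $\bC_t$, the $N-t$ choices of $C_{t+1}$ give different targets by \eqref{eq:sun}.
So this output is correct with probability at most $1/(N-t)\le(t+1)/N$.

The learner can succeed only if a scripted answer is false or the scripted output is correct. Therefore $(s+t+1)(t+1)/N\ge1/2$.
The product of the $m$ largest factors of $n!$ is at least $(n!)^{m/n}\ge(n/3)^m$, so $N\ge(n/3)^m/(2n)$. Using $m\ge q/(13(t+1))-1$, we get
\[
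s+t+1\ \ge\ \frac{(n/3)^m}{4n^2}\ \ge\ q^{m/2-2}\ \ge\ q^{\frac{q}{26(t+1)}-3}.
\]
This proves the theorem. \qed

\begin{proof}[Proof of Corollary \ref{cor:linear}]
Suppose the learner asks at most $t\le q$ equivalence queries on all rigid targets with at most $q$ vertices.
As long as the teacher follows the script, all counterexamples are suns, of size at most $q^2$.
So for some constant $c$, the learner asks at most $s=q^c$ queries up to the moment at which it halts or the script is abandoned.
The preceding proof uses only this part of the run. Hence $q^c+q+1\ge q^{q/(26(t+1))-3}$, and $t=\Omega(q)$.
\end{proof}

\subsection{Every target looks rigid -- proof of Theorem \ref{th:all}}
We attach to an arbitrary weighted graph a small lock which destroys all its automorphisms. The lock has no effect on a graph that does not spell its key.

\begin{prop}\label{prop:imitate}
Let $H$ be a reduced weighted graph on $q$ vertices, and let $n\ge3$. Let $\mathcal X$ be a set of graphs with fewer than $(n-1)!/2$ vertices in total.
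Then infinitely many rigid partition functions with $q+12n+18$ vertices agree with $\Hom(-,H)$ on $\mathcal X$.
\end{prop}
\begin{proof}
Take $m=n$. Since $|K(G)|\le|V(G)|$, some key $C$ lies in no $K(G)$ with $G\in\mathcal X$.
Write $c_j$ for the roles of its lock, and obtain a pattern $R$ from $R_{(C)}$ by three changes.
\begin{enumerate}[(i)]
\item Add $c_1$ to the demands of $p_1$.
\item Add a triangle $a_1a_2a_3$ of roles of parity $1$, and the edge $a_1c_1$. The role $a_1$ demands $c_1$. The roles $a_2$ and $a_3$ demand $a_1$.
\item Replace the weights by any distinct numbers which exceed $q+1$ and the absolute values of all vertex weights of $H$.
\end{enumerate}
Then $H(R)$ has $12n+18$ vertices, and Lemma \ref{lem:rigid} applies to it.
Let $V(H)=[q]$. Form $H'$ from $H\sqcup H(R)$ by joining each $i\in[q]$ to each vertex $(a_2,T,\epsilon)$ with an edge of weight $\epsilon i$.

There are no twins within $H$ or within $H(R)$. In the columns of $H(R)$, a vertex of $H$ has entries of absolute value at most $q$, while every vertex of $H(R)$ has a larger one. So $H'$ is reduced.
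By (iii), an automorphism preserves $H(R)$, and therefore fixes it pointwise. It then fixes each $i\in[q]$, because of the edge of weight $i$ to $(a_2,\emptyset,1)$. So $H'$ is rigid.
Varying the weights in (iii) gives infinitely many non-isomorphic $H'$. Their partition functions are different by Corollary \ref{cor:unique}.

Let $G\in\mathcal X$. The maps which send all of $G$ into $H$ contribute $\Hom(G,H)$ to $\Hom(G,H')$.
Group the other maps by the nonempty set $U'$ of vertices sent into $H(R)$, the assignment $\phi$ of roles on $U'$, and the restriction to $V(G)\setminus U'$. Suppose that some group has a nonzero sum.

Every edge leaving $U'$ must start at a vertex $v$ with role $a_2$. Its weight is $\epsilon_v$ times a number which is constant on the group.
So the two sums in \eqref{eq:factor} appear as factors for every $v\in U'$, with degrees taken in $G$. Hence $\phi:G[U']\to R$ is admissible.

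The image of $\phi$ meets the lock. Indeed, a chain of demands leads to the lock from every role except $p_0$. A vertex with role $p_0$ is odd, so it has a neighbor, and that neighbor has role $p_1$.

Let $U\subseteq U'$ consist of the vertices mapped into the ruler or the lock. The restriction of $\phi$ to $U$ is admissible for $R_{(C)}$.
An edge leaving $U$ goes from a vertex with role $c_1$ to a vertex with role $a_1$. The latter is odd and has only odd neighbors, so it is not a pin.
Lemma \ref{lem:read} gives $C\in K(G)$, contrary to the choice of $C$. Thus $\Hom(G,H')=\Hom(G,H)$.
\end{proof}

Now let the time of $\mathcal A$ be bounded by a nondecreasing polynomial $P$ with integer coefficients. Choose $n\ge3$ minimal such that
\[
(n-1)!/2>(\ell+1)\tau,\qquad\text{where }\tau=P(q+12n+18,\ell)+1.
\]
Then $n=O(\log(q+\ell+2))$, so $\tau$ is polynomial in $q$ and $\ell$.

Suppose that $\mathcal A$ receives no YES in its first $\tau$ steps. The graphs it has queried or received have at most $(\ell+1)\tau$ vertices in total.
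By Proposition \ref{prop:imitate}, these steps are a valid run for two different rigid targets with $q+12n+18$ vertices.
By its time bound, $\mathcal A$ has already halted, and its output must equal both targets. This contradiction proves Theorem \ref{th:all}. \qed

\section{A matching algorithm -- proof of Theorem \ref{th:main}(ii)}\label{sec:alg}

Let $H$ be reduced with at most $q$ vertices, and let $f=\Hom(-,H)$.
The idea is that if two tuples both enumerate $V(H)$, then the product of all their vertex weights is a positive square. We search for a quantum graph which is nonnegative and vanishes on all other pairs of tuples.

\paragraph*{Removing the signs}
A \emph{monomial tree of order $n$} is a sequence $\mu=(\mu_1,\dots,\mu_n)$ of monomials in $X_1,\dots,X_n$, where $\mu_1=1$ and each later term is a variable times an earlier term. There are at most $n^{2n}$ of them.
For $x,y\in V(H)^n$, define the $n\times n$ matrix
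\[
M(y,x)_{l,j}=\mu_l\big(\beta(y_j,x_1),\dots,\beta(y_j,x_n)\big),
\]
and put
\[
W_\mu(x,y)=\big(\det M(y,x)\big)^2\,\big(\det M(x,y)\big)^2.
\]
Expanding the determinants writes this as a signed sum of at most $n!^4$ monomials in the numbers $\beta(x_i,y_j)$, each of degree at most $4n^2$.
Each monomial is a $2n$-labeled bipartite graph. So $W_\mu$ is a quantum graph, and it does not depend on $H$.

\begin{lemma}\label{lem:det}
Unless both $x$ and $y$ have distinct entries, $W_\mu(x,y)=0$. In particular, $f(W_\mu)=0$ if $n>|V(H)|$. If $n=|V(H)|$, then $f(W_\mu)>0$ for some $\mu$.
\end{lemma}
\begin{proof}
A repeated entry gives one of the two matrices two equal columns.
If $n=|V(H)|$, it follows from \eqref{eq:glue} that $f(W_\mu)=\prod_v\alpha(v)^2\cdot\sum_{x,y}W_\mu(x,y)$, a sum of nonnegative terms.

Let $x$ enumerate $V(H)$. As $H$ has no twins, the functions $\beta(-,x_i)$ separate its vertices. So together with $1$ they generate the algebra $\bR^{V(H)}$.
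A proper subspace containing $1$ is therefore not closed under multiplication by all of them.
Hence we can choose $\mu_2,\dots,\mu_n$ one at a time so that the rows of $M(x,x)$ are linearly independent. Then $W_\mu(x,x)>0$.
\end{proof}

\paragraph*{From moments to weights}
Suppose that $n=|V(H)|$ and $f(W_\mu)\ne0$. Let $F_1,\dots,F_\rho$, where $\rho\le2n^2$, be the following $2n$-labeled graphs. We name the labels after the entries of $x$ and $y$.
\begin{enumerate}[(i)]
\item The single edges $x_iy_j$ for all $i,j$, and $y_iy_j$ for $i<j$.
\item For each $l\in[n]$, the \emph{star} with one unlabeled vertex, which is joined to each $x_i$ by as many edges as the exponent of $X_i$ in $\mu_l$.
\end{enumerate}
For each pair $(x,y)$, place the mass $W_\mu(x,y)\prod_v\alpha(v)^2$ at the point $(F_1(x,y),\dots,F_\rho(x,y))$.
This defines a positive measure $\nu$ on $\bR^\rho$, whose support $\Sigma$ satisfies $1\le|\Sigma|\le n!^2$. By \eqref{eq:glue}, its moments are
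\[
\int Z_1^{e_1}\cdots Z_\rho^{e_\rho}\,d\nu=f(W_\mu F_1^{e_1}\cdots F_\rho^{e_\rho}).
\]
So each moment costs at most $n!^4$ value queries.

\begin{lemma}\label{lem:point}
Any one point of $\Sigma$ determines $H$ up to isomorphism. Every function on $\Sigma$ is the restriction of a polynomial of degree at most $3n^4$.
\end{lemma}
\begin{proof}
The point comes from two enumerations $x,y$ of $V(H)$ for which $M(y,x)$ is invertible.
Its edge coordinates give $M(y,x)$ and the weights $\beta(y_i,y_j)$ for $i\ne j$. They also give
\[
\beta(y_j,y_j)=\sum_i\beta(y_j,x_i)-\sum_{i\ne j}\beta(y_j,y_i).
\]
Its star coordinates form the vector $M(y,x)\,(\alpha(y_1),\dots,\alpha(y_n))^T$, from which we obtain $\alpha$.

For the second statement, we interpolate the indicator function of the point. Each edge coordinate takes at most $n^2$ values on $\Sigma$.
So a product of univariate Lagrange polynomials, of total degree at most $2n^4$, selects the points with the same edge coordinates.
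On these points $M(y,x)$ is constant, so each $\alpha(y_j)$ is a fixed linear form in the star coordinates. These $n$ forms determine the point, and each takes at most $n$ values. A further factor of degree at most $n^2$ therefore suffices.
\end{proof}

The following is standard, cf.\ \cite{MB,MS}. We prove it in Appendix \ref{app}.

\begin{lemma}\label{lem:moments}
Let $\nu$ be a positive measure on $\bR^\rho$ with finite nonempty support $\Sigma$. Suppose every function on $\Sigma$ is the restriction of a polynomial of degree at most $d$.
Then $\Sigma$ can be found from at most $((\rho+1)|\Sigma|)^2$ adaptively chosen moments, each of degree at most $2d+2$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Learning a partition function from value queries}\label{alg}
\begin{algorithmic}[1]
\For{$n=q,q-1,\dots,1$}
  \For{each monomial tree $\mu$ of order $n$}
    \If{$\val(W_\mu)\ne0$}
      \State find $\Sigma$ \Comment{Lemma \ref{lem:moments}}
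      \State \Return the weighted graph given by its lexicographically first point
    \EndIf
  \EndFor
\EndFor
\State \Return the empty weighted graph
\end{algorithmic}
\end{algorithm}

\paragraph*{Validity and complexity}
By Lemma \ref{lem:det}, for nonempty $H$ the test in Algorithm \ref{alg} first succeeds at $n=|V(H)|$. By Lemmas \ref{lem:point} and \ref{lem:moments}, the output is isomorphic to $H$.

The tests use at most $\sum_{n\le q}n^{2n}n!^4\le q^{6q+1}$ queries. Since $n!\le n^{n-1}$, finding $\Sigma$ uses at most $(3n^2\,n!^2)^2\,n!^4\le9q^{8q}$ queries. The total is at most $10q^{8q}$.
Every query is a term of $W_\mu$ multiplied by at most $6n^4+2$ of the graphs $F_i$. Each of these adds at most $n$ edges and one vertex, so the query has size $O(q^5)$. \qed

\medskip
Two targets which give the same answers lead to the same output. So we also obtain the uniqueness theorem of \cite{Lov,CG} for multigraphs, with a polynomial bound.

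\begin{cor}\label{cor:unique}
The partition functions of two non-isomorphic reduced weighted graphs with at most $q$ vertices differ on a graph of size $O(q^5)$.
\end{cor}

\begin{rem}
Theorem \ref{th:main}(ii) is a statement about queries. Besides arithmetic and comparisons, the algorithm computes eigenvalues of real matrices, which is not a basic operation of a Blum-Shub-Smale machine.
\end{rem}

\section{Conclusion and future work}\label{sec:conc}

For real vertex weights, learning rigid partition functions with rigid hypotheses takes $q^{\Theta(q)}$ queries. Up to the constant in the exponent, this is also the cost of learning all partition functions with no equivalence queries.
A polynomial time learner has to ask linearly many equivalence queries, and has to be able to find non-rigid targets as well.

We do not know whether such a learner exists when all partition functions are allowed as hypotheses.
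We also do not know whether Theorem \ref{th:trade} is tight when $t$ grows with $q$. For integer weights of polynomial magnitude, the halving algorithm \cite{Lit} uses $O(q^2\log q)$ equivalence queries with arbitrary hypotheses. It remains to decide whether $O(q)$ of them, together with polynomially many value queries, are enough.

\begin{thebibliography}{99}
\bibitem{Ang81} D. Angluin. A note on the number of queries needed to identify regular languages. \emph{Information and Control} 51:76--87, 1981.
\bibitem{Ang87} D. Angluin. Learning regular sets from queries and counterexamples. \emph{Information and Computation} 75:87--106, 1987.
\bibitem{BDGW} J. L. Balc\'azar, J. D\'iaz, R. Gavald\`a, and O. Watanabe. The query complexity of learning DFA. \emph{New Generation Computing} 12:337--358, 1994.
\bibitem{BBBKV} A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. \emph{J. ACM} 47:506--530, 2000.
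\bibitem{BBM} L. Bisht, N. H. Bshouty, and H. Mazzawi. On optimal learning algorithms for multiplicity automata. In \emph{COLT 2006}, LNCS 4005.
\bibitem{CG} J.-Y. Cai and A. Govorov. On a theorem of Lov\'asz that $\hom(\cdot,H)$ determines the isomorphism type of $H$. In \emph{ITCS 2020}. arXiv:1909.03693.
\bibitem{CFLX} Y. Chen, J. Flum, M. Liu, and Z. Xun. On algorithms based on finitely many homomorphism counts. arXiv:2111.13269.
\bibitem{FLS} M. Freedman, L. Lov\'asz, and A. Schrijver. Reflection positivity, rank connectivity, and homomorphism of graphs. \emph{J. Amer. Math. Soc.} 20:37--51, 2007.
\bibitem{GRV} A. Goodall, G. Regts, and L. Vena. Matroid invariants and counting graph homomorphisms. arXiv:1512.01507.
\bibitem{GKP} A. Grzesik, D. Kr\'al', and O. Pikhurko. Forcing generalized quasirandom graphs efficiently. arXiv:2303.04041.
\bibitem{HPRW} L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? \emph{J. ACM} 43:840--862, 1996.
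\bibitem{LM} N. Labai and J. A. Makowsky. On the exact learnability of graph parameters: The case of partition functions. In \emph{MFCS 2016}. arXiv:1606.04056.
\bibitem{Lit} N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning} 2:285--318, 1988.
\bibitem{Lov} L. Lov\'asz. The rank of connection matrices and the dimension of graph algebras. \emph{European J. Combin.} 27:962--970, 2006.
\bibitem{MB} H. M. M\"oller and B. Buchberger. The construction of multivariate polynomials with preassigned zeros. In \emph{EUROCAM 1982}, LNCS 144.
\bibitem{MS} H. M. M\"oller and H. J. Stetter. Multivariate polynomial equations with multiple zeros solved by matrix eigenproblems. \emph{Numer. Math.} 70:311--329, 1995.
\bibitem{Moore} E. F. Moore. Gedanken-experiments on sequential machines. In \emph{Automata Studies}, Princeton University Press, 1956.
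\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:moments}}\label{app}

Since $\nu$ is positive, $\langle u,v\rangle=\int uv\,d\nu$ is an inner product on $\bR^\Sigma$. The Gram matrix of a set of monomials consists of moments. It determines all linear relations among these monomials as functions on $\Sigma$.

Keep a list of monomials, initially containing only $1$, and process its members in the order of insertion.
To process $u$, consider $Z_1u,\dots,Z_\rho u$ in turn. Append each one which is linearly independent of the current list. For each of the others, record its expression in terms of the list.

The list never has more than $|\Sigma|$ members, so at most $(\rho+1)|\Sigma|$ monomials are considered. Every moment used belongs to a product of two of them.
Degrees along the list are nondecreasing. By induction on $j$, the members of degree at most $j$ span the restrictions of all polynomials of degree at most $j$.
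Hence the final list is a basis of $\bR^\Sigma$ whose members have degree at most $d$, and all moments used have degree at most $2d+2$.

We now know the matrices of multiplication by $Z_1,\dots,Z_\rho$ in this basis. Their common eigenvectors are the multiples of the indicator functions of the points of $\Sigma$. The corresponding tuples of eigenvalues are these points. \qed

\end{document}
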